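# A randomized fixed-parameter algorithm for capacity two vehicle routing with restocking and small integer costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider metric vehicle routing with restocking and capacity two. There are $n$ customers and $k$ depots, and $p$ of the depots have no starting vehicle. Xu, Yang and Zhang solved this problem in $O((n+k)^3k^pn^{2p})$ time for fixed $p$. For integer costs at most $C$, we give a randomized exact algorithm with running time $2^{O(p^2\log p)}((n+k)C)^{O(1)}$. Thus, for polynomially bounded integer costs, the degree of the polynomial no longer depends on $p$. For real costs, we give approximation schemes that are fixed-parameter tractable in $p$, and a deterministic exact algorithm that avoids the factor $k^p$.

## 1 Introduction

In vehicle routing with restocking, a vehicle of capacity $Q$ serves customers of unit demand, refills at any depot it passes, and finishes where it started. Only some depots have a starting vehicle, and we call the others *empty*. The goal is to serve all customers at minimum total distance. Routes of this kind were studied by Crevier, Cordeau and Laporte [4]. We use the formulation of Xu, Yang and Zhang [13], the *multiple depots capacitated vehicle routing with restocking problem* (MDCVRRP).

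With one depot, the problem is polynomial for $Q=2$ and hard for every fixed $Q\ge3$ [2]. For $Q=2$, matching also handles many depots if every depot has vehicles and each tour uses a single depot [3]. Empty depots add a connectivity requirement, since some vehicle must reach each empty depot that is used. Xu, Yang and Zhang [13] showed that this makes the case $Q=2$ NP-hard. Their main theorem solves it in $O(|V|^3k^pn^{2p})$ time for a fixed number $p$ of empty depots, where $|V|=n+k$. We know of no later improvement.

A related connectivity requirement appears in the rural postman and conjoining matching problems. Gutin, Wahlström and Yeo [6] gave randomized fixed-parameter algorithms for both when the weights are polynomially bounded. Marx and Pilipczuk [10] independently treated conjoining matching. These methods force a few *edges* into a perfect matching. In the matching formulation of our problem, a trip between two depots takes up to three edges, which must be chosen together. Such a change can destroy tractability: for linear delta-matroids, Eiben, Koana and Wahlström [5] showed that choosing a few pairs is fixed-parameter tractable, while choosing a few triples is W[1]-hard.

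**Our Contribution** We prove the following for $Q=2$, with no restriction on the number of depots that have a vehicle.

| Costs | Guarantee | Algorithm | Time | Theorem |
|---|---|---|---|---|
| integers $\le C$ | optimal | randomized | $2^{O(p^2\log p)}(\lvert V\rvert C)^{O(1)}$ | 4.4 |
| real | $1+\varepsilon$ | randomized | $2^{O(p^2\log p)}(\lvert V\rvert/\varepsilon)^{O(1)}$ | 5.1 |
| real | $1+\varepsilon$ | deterministic | $2^{O(p\log p)}\varepsilon^{-2p}\lvert V\rvert^3$ | 5.3 |
| real | optimal | deterministic | $2^{O(p\log p)}n^{2p}\lvert V\rvert^3$ | 5.3 |

The first line is our main result. Its key ingredient is a branching theorem for matchings with prescribed tuples of nodes whose *average* size is at most two. An Euler tour argument shows that the routing problem can be put in this form.

Unlike the algorithm of [13], our main algorithm is randomized and pseudo-polynomial. The last line of the table improves [13] without either restriction. We do not obtain an exact fixed-parameter algorithm that is deterministic or that handles costs written in binary. Theorem 5.4 shows what such an algorithm would imply for matchings.

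**Organization** Section 2 states the problem and its matching formulation. Section 3 proves the branching theorem. Section 4 uses it to prove the main theorem. Section 5 treats real costs and deterministic algorithms.

## 2 Preliminaries

Let $G=(D,U,E)$ be the complete graph on $V=D\cup U$, with $k$ *depots* $D$ and $n\ge1$ *customers* $U$. A nonempty set $S\subseteq D$ holds the starting vehicles, and $P=D\setminus S$ is the set of empty depots. The cost $c$ is nonnegative and satisfies the triangle inequality, with $c(vv)=0$. We write $[h]=\{1,\dots,h\}$. Factors such as $2^{O(p\log p)}$ are read as constants when $p\le1$.

**Problem 1 (2-MDCVRRP($p$))**
INPUT: *$G$, $S$ and $c$ as above, with $|P|\le p$.*
OUTPUT: *A family of closed walks of minimum total cost such that:*

1. *every customer is visited;*
2. *every walk meets $S$;*
3. *no walk has three cyclically consecutive customers.*

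We denote the optimum by $\mathrm{OPT}$, and we may assume $p=|P|$.

**Plans** A *trip* is a walk $d,u,d'$ or $d,u,v,d'$, where $d,d'$ are depots, possibly equal, and $u\ne v$ are customers. Its first and last edges are its *legs*. A *plan* is a set of trips in which each customer lies on exactly one trip and each depot meets an even number of legs. Every customer has a *main leg*. If it shares its trip, this is its only leg. Otherwise the plan designates one of its two legs.

The *class* of a depot $d$ is $d$ itself if $d\in P$, and is the symbol $*$ if $d\in S$. A leg has the class of its depot. For a plan $X$, let $\chi_X(u)$ be the class of the main leg of $u$, and let $A(X)$ be the set of empty depots on its trips. The multigraph $\Gamma(X)$ has vertex set $A(X)\cup\{*\}$ and one edge for each trip, joining the classes of its legs. All its degrees are even. We call $X$ *rooted* if $\Gamma(X)$ is connected.

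**Lemma 2.1** *The minimum cost of a rooted plan is $\mathrm{OPT}$. A rooted plan can be converted in linear time into a feasible family of walks of the same cost.*

**Proof:** The union of the trips of a rooted plan has even degrees, and each of its components meets $S$. Take an Euler tour of each component. Customers have degree two, so these tours traverse whole trips and are feasible.

Conversely, take an optimal family of walks. Shortcut repeated visits to customers and discard walks without customers. Replace each maximal run of consecutive depots by one of its members, chosen in $S$ if possible. The cost does not increase, and each walk still meets $S$. Cutting the walks at the depots gives a rooted plan. □

**Plans and matchings** For $A\subseteq P$ we define a graph $H_A$. It combines the duplication of customers from [13] with the standard clique gadget for parity.

1. Each customer $u$ has two nodes $u$ and $u'$, called its *ports*.
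2. Distinct customers $u,v$ are joined by an edge $uv$ of cost $c(uv)$.
3. For each $d\in S\cup A$ and each port $a$ of a customer $u$, there is a node $[a,d]$. It is joined to $a$ by an edge of cost $c(ud)$, also called a *leg*.
4. For each $d\in S\cup A$, the $2n$ nodes $[a,d]$ form a clique $K_d$ with edges of cost zero.

A perfect matching of $H_A$ uses an even number of legs at each $K_d$. It therefore encodes a plan $X$ of the same cost with $A(X)\subseteq A$, in which the leg at $u'$ is the main leg of $u$. Every plan with $A(X)\subseteq A$ arises in this way. A minimum cost perfect matching in a graph on $N$ nodes can be found in $O(N^3)$ time [11].

**Pfaffians** Let $\Theta$ be a symmetric matrix with zero diagonal over a field of characteristic two, indexed by a set $W$ of even size. Its *Pfaffian* is
$$\operatorname{pf}\Theta=\sum_\pi\prod_{\{a,b\}\in\pi}\Theta_{ab},$$
where $\pi$ ranges over the partitions of $W$ into pairs. It satisfies $(\operatorname{pf}\Theta)^2=\det\Theta$. We write $\Theta[Y]$ for the principal submatrix on $Y$. The next lemma is Jacobi's identity for complementary minors, after taking square roots.

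**Lemma 2.2** *If $\Theta$ is nonsingular, then $\Psi=\Theta^{-1}$ is symmetric with zero diagonal, and $\operatorname{pf}\Theta[W\setminus Y]=\operatorname{pf}\Theta\cdot\operatorname{pf}\Psi[Y]$ for every $Y\subseteq W$ of even size.*

**Lemma 2.3 (Schwartz [12], Zippel [14])** *A nonzero polynomial of total degree at most $\delta$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $\delta/|\mathbb F|$.*

## 3 Matching with requests

**Problem 2 (Matching with requests)**
INPUT: *A graph $H$ on a node set $W$ with integer edge costs, and disjoint sets $R_1,\dots,R_q$ of options. Each option $o\in R_i$ has an integer cost $c(o)$ and lists $s_i\ge1$ nodes.*
OUTPUT: *One option from each $R_i$, with all listed nodes distinct, and a perfect matching of the remaining nodes, such that the total cost is minimum.*

We call $R_i$ a *request* of *arity* $s_i$. A request of arity one is *unary*. An instance is *balanced* if
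$$\sum_{i=1}^q(s_i-2)\le0.$$
In this section $N=|W|+\sum_i|R_i|$, and $C\ge1$ bounds the absolute values of the costs.

Fix a feasible balanced instance, with optimum $\mathrm{opt}$. We make two adjustments, neither of which affects the optimal choices.

First, if $\sum_i s_i$ is odd, add three nodes and a request whose only option lists them at cost zero. The sum $\sum_i(s_i-2)$ was at most $-1$, so the instance stays balanced. Now $\sum_i s_i$ is even, and by feasibility so is $|W|$.

Second, add every missing edge at cost $2(|W|+q)C+1$. No optimal solution uses such an edge.

### 3.1 The generating function

We use random substitution in the Tutte matrix, following Lovász [8]. Let $\mathbb F$ be the smallest field of characteristic two with at least $2(|W|+q)$ elements, and let $\mathbb K=\mathbb F(t)$. For $f\in\mathbb K$, let $\operatorname{ord}f$ be the least exponent in its Laurent expansion at $t=0$, with $\operatorname{ord}0=\infty$. Let $\mathcal O$ be the ring of elements of nonnegative order.

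Given values $x_e\in\mathbb F$ on the edges, put $\Theta_{ab}=x_{ab}t^{c(ab)}$ for $a\ne b$, and $\Theta_{aa}=0$. For $\mathbf o=(o_1,\dots,o_q)\in R_1\times\dots\times R_q$, define
$$F_{\mathbf o}=\sum_M t^{\,c(M)+\sum_i c(o_i)}\prod_{e\in M}x_e,$$
where $M$ ranges over the matchings that complete $\mathbf o$ to a feasible solution. For vectors $z^i\in\mathbb K^{R_i}$, define the multilinear form
$$F(z^1,\dots,z^q)=\sum_{\mathbf o}F_{\mathbf o}\prod_{i=1}^q z^i_{o_i}.$$
Directly from the definition,
$$\operatorname{ord}F_{\mathbf o}\le\mathrm{opt}\quad\Longrightarrow\quad\mathbf o\text{ extends to an optimal solution}.\tag{1}$$

**Lemma 3.1** *Choose all $x_e$ and $z^i_o$ independently and uniformly from $\mathbb F$. With probability at least $1/2$, $\Theta$ is nonsingular and $\operatorname{ord}F(z^1,\dots,z^q)=\mathrm{opt}$.*

**Proof:** Distinct solutions give distinct monomials in $x$ and $z$. Hence the coefficient of $t^{\mathrm{opt}}$ in $F$ is a nonzero polynomial of degree at most $|W|/2+q$, and all lower coefficients vanish. Since $H$ is complete, some coefficient of $\operatorname{pf}\Theta$ is a nonzero polynomial of degree $|W|/2$. Apply Lemma 2.3 to the product of these two polynomials. □

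Assume that $\Theta$ is nonsingular, and let $\Psi=\Theta^{-1}$. The *slots* of request $i$ are the pairs $(i,j)$ with $j\in[s_i]$. Once $o_i$ is chosen, $w(i,j)$ denotes the $j$th node it lists.

A pairing $\pi$ of all slots of the requests in $J\subseteq[q]$ defines a multigraph on $J$, in which $i$ has degree $s_i$. If this multigraph is connected, we call $(J,\pi)$ a *diagram*. Its *value* is
$$F_{J,\pi}=\sum_{(o_i)_{i\in J}}\ \prod_{i\in J}z^i_{o_i}t^{c(o_i)}\prod_{\{\alpha,\beta\}\in\pi}\Psi_{w(\alpha)w(\beta)}.$$
The value is linear in each $z^i$ with $i\in J$, and does not depend on the other vectors.

**Lemma 3.2** *With $\pi$ ranging over the pairings of all slots,*
$$F=\operatorname{pf}\Theta\cdot\sum_\pi\ \prod_{(J,\pi')\text{ a component of }\pi}F_{J,\pi'}.$$

**Proof:** Fix $\mathbf o$. The sum $\sum_\pi\prod_{\{\alpha,\beta\}\in\pi}\Psi_{w(\alpha)w(\beta)}$ is the Pfaffian of the matrix $(\Psi_{w(\alpha)w(\beta)})$ indexed by the slots. If a node is listed twice, this matrix has two equal rows, so the sum is zero. Otherwise the sum is $\operatorname{pf}\Psi[Y]$, where $Y$ is the set of listed nodes. By Lemma 2.2, in both cases
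$$F_{\mathbf o}=t^{\sum_i c(o_i)}\operatorname{pf}\Theta\cdot\sum_\pi\prod_{\{\alpha,\beta\}\in\pi}\Psi_{w(\alpha)w(\beta)}.$$
Multiply by $\prod_i z^i_{o_i}$ and sum over $\mathbf o$. For each fixed $\pi$, the resulting sum factors over the components of $\pi$. □

A diagram $(J,\pi)$ is *light* if $\sum_{i\in J}(s_i-2)\le0$.

**Lemma 3.3** *The value of a light diagram can be computed with $N^{O(1)}$ operations in $\mathbb K$. If there is no unary request, every diagram is light. Otherwise, every pairing of all slots has a light component that contains a unary request.*

**Proof:** A light diagram is connected and has at most $|J|$ edges. So it has at most one cycle, where a loop or two parallel edges count as a cycle. Choose a vertex whose deletion leaves a forest, and try each of its options. The remaining sum is computed by eliminating leaves one at a time, with $O(N^2)$ operations per leaf.

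If no request is unary, balance forces every arity to be two, so all diagrams are light. Otherwise, consider the sum of $s_i-2$ over each component of the pairing. It is nonnegative on components without a unary request, and its total is nonpositive. So it is nonpositive on some component with a unary request. □

### 3.2 A small branching set

The expansion of $F$ may contain diagrams that we cannot evaluate quickly. We avoid evaluating them. Instead, we change a few coordinates of the vectors $z^i$ so that $F$ becomes zero, and deduce that an optimal solution uses one of these coordinates. Keeping a few options by linear algebra is in the spirit of representative sets [9].

**Lemma 3.4** *Let $\Lambda$ be a matrix over $\mathbb K$ with at most $L$ rows and with column set $R$, and let $z\in\mathcal O^R$. Gaussian elimination finds $\eta\in\mathcal O^R$ with at most $L$ nonzero entries such that $\Lambda\eta=\Lambda z$.*

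**Proof:** Process the rows in order. If the current row is zero, discard it. Otherwise divide it by an entry of minimum order, and use that entry as a pivot to clear its column in all other rows.

After the division, the current row has entries in $\mathcal O$. Rows processed earlier keep their entries in $\mathcal O$, since their multipliers lie in $\mathcal O$. We end with a matrix $\Lambda'$ over $\mathcal O$ that has the same kernel as $\Lambda$ and is the identity on the pivot columns. Let $\eta$ equal $\Lambda'z$ on the pivot columns and zero elsewhere. Then $\Lambda'\eta=\Lambda'z$, so $\Lambda\eta=\Lambda z$. □

Part (a) of the next theorem is essentially known [5, 6], and we include its short proof. Part (b) is the new tool.

**Theorem 3.5** *Given a feasible balanced instance, a randomized algorithm with running time $2^{O(q^2\log q)}(NC)^{O(1)}$ does the following with probability at least $1/2$.*

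*(a) If there is no unary request, it finds an optimal solution.*

*(b) Otherwise, it finds a set $B$ of at most $2^{O(q\log q)}$ options of unary requests such that some optimal solution uses an option in $B$.*

**Proof:** Choose $x$ and $z$ as in Lemma 3.1, and assume that its conclusion holds. There are at most $2q$ slots. Hence the number of pairings and the number of diagrams are both at most $L=(2q)^{2q}$.

(a) By Lemmas 3.2 and 3.3, we can evaluate $F$. For $i=1,\dots,q$, replace $z^i$ by a unit vector that minimizes $\operatorname{ord}F$. Since $z^i$ is an $\mathbb F$-linear combination of unit vectors, the order does not increase. We end with options $\mathbf o$ such that $\operatorname{ord}F_{\mathbf o}\le\mathrm{opt}$. By (1), a minimum cost perfect matching of the remaining nodes completes an optimal solution.

(b) Let the unary requests be $R_1,\dots,R_m$. We construct vectors $y^i\in\mathcal O^{R_i}$ for $i=1,\dots,m$ in turn.

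Consider the light diagrams in which the largest index of a unary request is $i$. In their values, substitute $y^j$ for the $j$th vector when $j<i$, and $z^j$ when $j>m$. Each value becomes a linear form in the $i$th vector. Let $\Lambda_i$ be the matrix whose rows are these forms. We compute its entries by Lemma 3.3, taking the $i$th vector to be each unit vector in turn.

Apply Lemma 3.4 to $\Lambda_i$ and $z^i$ to obtain $\eta^i$, and put $y^i=z^i-\eta^i$. Then $\Lambda_iy^i=0$. Let $B$ be the union of the supports of $\eta^1,\dots,\eta^m$, so that $|B|\le qL$.

At the point $(y^1,\dots,y^m,z^{m+1},\dots,z^q)$, every light diagram with a unary request has value zero. By Lemmas 3.2 and 3.3, $F$ vanishes at this point. Telescoping gives
$$F(z^1,\dots,z^q)=\sum_{i=1}^mF(y^1,\dots,y^{i-1},\eta^i,z^{i+1},\dots,z^q).$$
The left side has order $\mathrm{opt}$, so some term on the right, say the $i$th, has order at most $\mathrm{opt}$. That term is an $\mathcal O$-linear combination of the $F_{\mathbf o}$ with $o_i\in B$. One of these has order at most $\mathrm{opt}$, and (1) shows that $B$ is as required.

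*Running time.* Both parts use $2^{O(q\log q)}N^{O(1)}$ operations in $\mathbb K$, so it remains to bound degrees. Say that an array has degree at most $\delta$ if its entries can be written over a common denominator, with all numerators and the denominator of degree at most $\delta$. The matrix $\Psi$ and the array of powers $t^{c(o)}$ have degree at most some $\delta_0=(NC)^{O(1)}$. This suffices for (a).

For (b), suppose that $y^1,\dots,y^{i-1}$ each have degree at most $\delta\ge\delta_0$. Each product in the value of a light diagram has at most $3q$ factors, so each row of $\Lambda_i$ has degree at most $3q\delta$. Clear the denominator of each row, which preserves the kernel. The entries that occur during elimination are then quotients of minors of degree at most $3qL\delta$. By Cramer's rule, the pivot minor is a common denominator for the final matrix. As $z^i$ has entries in $\mathbb F$, both $\eta^i$ and $y^i$ have degree at most $3qL\delta$.

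All degrees are therefore $O((3qL)^q\delta_0)=2^{O(q^2\log q)}(NC)^{O(1)}$. Each operation in $\mathbb K$ takes time polynomial in this bound. □

## 4 Algorithm for 2-MDCVRRP($p$)

In this section the costs are integers between $0$ and $C$, where $C\ge1$. We find a minimum cost rooted plan. The triangle inequality is needed only for Lemma 2.1.

Fix the set $A$ of empty depots used by some minimum cost rooted plan. The algorithm will guess it. A plan $X$ is *good* if it is a minimum cost rooted plan and $A(X)=A$. A *labeling* is a map $\chi:U\to A\cup\{*\}$. We write $\operatorname{dist}(\chi,X)$ for the number of customers $u$ with $\chi(u)\ne\chi_X(u)$.

We first compute a labeling at distance $O(p)$ from a good plan. We then use Theorem 3.5 to correct it one customer at a time.

### 4.1 The initial labeling

**Lemma 4.1** *Let $M_0$ be a minimum cost perfect matching of $H_A$, and let $X_0$ be the plan it encodes. Some good plan $X$ satisfies $\operatorname{dist}(\chi_{X_0},X)\le8p$.*

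**Proof:** Take a good plan and a spanning tree of its multigraph $\Gamma$. The trips of this tree correspond to a set $E_0$ of at most $3p$ edges of $H_A$, none inside a clique. Every perfect matching that contains $E_0$ encodes a rooted plan using all of $A$. So every cheapest such matching encodes a good plan.

For a cheapest perfect matching $M\supseteq E_0$, let $\Delta$ be the symmetric difference $M\triangle M_0$ without the edges inside the cliques $K_d$, $d\in A$. Choose $M$ so that $|\Delta|$ is minimum. Nodes in these cliques have degree at most one in $\Delta$, and all other nodes have degree zero or two. Thus $\Delta$ consists of cycles and paths, and the end edges of the paths are exactly the legs in $\Delta$ at depots of $A$.

At most $3p$ paths meet $E_0$. Regard each other path as an edge of a multigraph on $A$, joining the depots at its ends. We claim that this multigraph is a forest.

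Suppose it has a cycle, possibly a loop or two parallel edges. Let $Z$ be the union of the corresponding paths. In both $M$ and $M_0$, delete the edges inside the cliques $K_d$, $d\in A$, and take the symmetric difference with $Z$. We get two matchings that cover all nodes outside these cliques. In each, the number of legs at every $d\in A$ has changed by an even number. So they extend inside the cliques to perfect matchings $M'$ and $M_0'$, and
$$c(M')+c(M_0')=c(M)+c(M_0).$$
Since $c(M_0')\ge c(M_0)$, we have $c(M')\le c(M)$. But $M'$ contains $E_0$ and has the smaller difference $\Delta\setminus Z$. This contradiction proves the claim.

Hence there are at most $4p$ paths, and $\Delta$ has at most $8p$ legs at depots of $A$. Each customer whose main leg has different classes in $M$ and $M_0$ contributes such a leg. □

### 4.2 Patterns

Let $\chi$ be a labeling, and let $X$ be a good plan with $\operatorname{dist}(\chi,X)\le8p$. A customer $u$ is *outgoing* if $\chi(u)=*$ and $\chi_X(u)\ne*$. It is *incoming* if $\chi(u)\ne*$ and $\chi_X(u)=*$. In either case it is *crossing*.

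We direct every spanning tree of $\Gamma(X)$ toward $*$. Each trip of the tree then has one leg at its tail and one at its head.

**Definition** Given a spanning tree $T$, a customer is *free* if

1. it lies on no trip of $T$; or
2. it is outgoing, and its main leg is at the head of a trip of $T$.

All other customers are *bound*.

**Lemma 4.2** *There is a spanning tree of $\Gamma(X)$ for which at least half of the crossing customers are free.*

**Proof:** Take an Euler tour of $\Gamma(X)$ that starts and ends at $*$. For each $d\in A$, put in $T_1$ the trip by which the tour first enters $d$, and put in $T_2$ the trip by which it last leaves $d$. Direct each of these trips away from $d$.

Along a directed edge of $T_1$, the time of the first visit decreases. Along a directed edge of $T_2$, the time of the last visit increases. So both are spanning trees directed toward $*$. The edges of $T_1$ point against the tour, and those of $T_2$ point along it. A trip in both trees therefore has opposite directions in them.

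The main leg of a bound outgoing customer is at the tail of its trip. The main leg of a bound incoming customer has class $*$, so it is at the head. Hence no crossing customer is bound for both trees, and one of the trees is as required. □

Fix such a tree $T$. Let $u_1,\dots,u_h$ be the customers that lie on a trip of $T$ or satisfy $\chi(u)\ne\chi_X(u)$. Then $h\le10p$. The *pattern* of $X$ consists of the following data.

1. The number $h$ and, for each $r\in[h]$, the classes $a_r=\chi(u_r)$ and $b_r=\chi_X(u_r)$, and whether $u_r$ is free or bound.
2. For each $d\in A$, a description of the trip of $T$ with tail $d$. If the trip has two customers, this is the pair of their indices. If it has one, this is its index and the class of its non-main leg.

The pattern does not name any customer or any depot of $S$. So there are only $2^{O(p\log p)}$ candidates for it. We apply the words outgoing, incoming, crossing, free and bound to the index $r$ as they apply to $u_r$.

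Next we use color-coding [1]. Given a coloring $\varphi:U\to[h]$, define the disjoint sets
$$Q_r=\{u\in U:\varphi(u)=r,\ \chi(u)=a_r\}.$$
The coloring is *compatible* if $u_r\in Q_r$ for all $r$. A uniformly random coloring is compatible with probability $h^{-h}$. If $h=0$, no coloring is needed.

### 4.3 The auxiliary instance

From $\chi$, a pattern and a coloring, we build an instance $I$ of Problem 2. A solution of $I$ will *select* one customer from each $Q_r$ and give it the class $b_r$. All other customers will keep the class given by $\chi$. The number of customers of class $d\in A$ will therefore be
$$n_d=|\chi^{-1}(d)|-|\{r:a_r=d\}|+|\{r:b_r=d\}|.$$

**The graph** Main legs at empty depots are accounted for outside the graph. Starting from $H_A$:

1. Delete all nodes $[u',d]$ with $d\in A$.
2. For each customer $u$ with $\chi(u)\ne*$, add a node $\hat u$ joined only to $u'$, at cost zero.
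3. For each $d\in A$, add one node to the clique $K_d$ if needed, so that $|K_d|\equiv n_d\pmod2$.

For $u\in Q_r$, the *switch* of $u$ is the node $u'$ if $r$ is outgoing, and the node $\hat u$ if $r$ is incoming. If $r$ is not crossing, $u$ has no switch.

Put $\kappa(u,d)=c(ud)$ for $d\in A$, and $\kappa(u,*)=0$. The *price* of $u\in Q_r$ is $\kappa(u,b_r)-\kappa(u,a_r)$.

**The requests** Each index is handled by exactly one of the following rules.

1. *Bound indices.* Each $d\in A$ has a request whose options are edges. If its trip is described by indices $r,r'$, these are the edges $uv$ with $u\in Q_r$ and $v\in Q_{r'}$. If it is described by an index $r$ and a class $\beta$, they are the legs $u[u,d']$ with $u\in Q_r$ and $d'$ of class $\beta$. An option selects those of its one or two customers whose index is bound. It lists the two ends of its edge, followed by the switches of the selected customers. Its cost is the cost of the edge plus the prices of the selected customers.
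2. *Free crossing indices.* Each such index $r$ has a unary request with one option for each $u\in Q_r$. This option selects $u$, lists its switch, and costs its price.
3. *Other free indices.* For each such index $r$, we select in advance a customer of minimum price in $Q_r$.

Let $c_0$ be $\sum_{u\in U}\kappa(u,\chi(u))$ plus the prices paid in rule 3. The instance $I$ has $O(p)$ requests and size $|V|^{O(1)}$, and its costs have absolute value at most $3C$.

**Lemma 4.3** *Suppose that $I$ is built from the pattern of $X$ and a compatible coloring. Then $I$ is feasible and balanced. Every optimal solution of $I$ yields, in polynomial time, a good plan $X'$ such that $\chi_{X'}(u)=b_r$ if $u$ is selected for $r$, and $\chi_{X'}(u)=\chi(u)$ if $u$ is not selected.*

**Proof:** *Balance.* Each bound crossing index adds one to $\sum_i(s_i-2)$, and each free crossing index subtracts one. Nothing else contributes. By Lemma 4.2, $I$ is balanced.

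*Every feasible solution gives a plan.* Take a feasible solution of cost $\gamma$. It selects exactly one customer from each $Q_r$. Let $\chi'$ give that customer the class $b_r$, and let it agree with $\chi$ on unselected customers.

We claim that $u'$ is matched by a leg if and only if $\chi'(u)=*$. Suppose first that $\chi(u)=*$. Then $u'$ is matched by a leg unless it is listed as a switch, which happens exactly when $u$ is selected for an outgoing index. Suppose now that $\chi(u)\ne*$. Then $u'$ is matched to $\hat u$ unless $\hat u$ is listed, which happens exactly when $u$ is selected for an incoming index. In that case $u'$ must use a leg. This proves the claim. All legs at primed ports lead to $S$.

Take the matching together with the edges of the options chosen in rule 1. Give each $u$ with $\chi'(u)\in A$ a main leg to $\chi'(u)$. Now every customer has a main leg, and also either a second leg or an edge to another customer. So we have a set $X'$ of trips that covers each customer once.

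A depot $d\in S$ meets an even number of legs, since $|K_d|=2n$. A depot $d\in A$ meets $n_d$ main legs, and the number of its other legs is congruent to $|K_d|\equiv n_d$ modulo two. Thus $X'$ is a plan with $\chi_{X'}=\chi'$. The added main legs cost $\sum_u\kappa(u,\chi'(u))$, which is $\sum_u\kappa(u,\chi(u))$ plus the prices of all selected customers. Hence $X'$ costs $\gamma+c_0$.

*The plan is rooted.* Fix $d\in A$. Compare the trip of $T$ with tail $d$ to the trip of $X'$ that contains the option chosen for $d$. A non-main leg has the same class in both trips. So does a main leg that belongs to a bound index.

The only remaining case is a main leg that belongs to a free index $r$. Such an index is outgoing, and its leg is at the head. The corresponding customer in $X'$ lies in $Q_r$, so its class is either $b_r$ or $a_r=*$. In every case, $\Gamma(X')$ joins $d$ to its parent in $T$ or directly to $*$. Hence $X'$ is rooted and $A(X')=A$.

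*The plan $X$ gives a solution.* Encode $X$ as a perfect matching of $H_A$. In rule 1, choose the options given by the trips of $T$, and remove their edges from the matching. In rule 2, choose $u_r$. Remove the main legs at depots of $A$. Add the edge $u'\hat u$ whenever both $\chi(u)$ and $\chi_X(u)$ lie in $A$.

At each $d\in A$, the plan $X$ has $n_d$ main legs, so the number of its other legs is congruent to $|K_d|$. We can therefore rematch the rest of $K_d$ inside the clique. This gives a feasible solution of $I$. The prices paid in rule 3 are at most those of the corresponding customers $u_r$, so the solution costs at most $c(X)-c_0$.

An optimal solution of $I$ thus yields a rooted plan $X'$ with $A(X')=A$ and $c(X')\le c(X)$. This plan is good. □

### 4.4 The algorithm

Figure 4.1 shows one trial. All random choices are uniform. After a wrong guess, a step may be impossible to carry out, or a call may exceed the time bound of Theorem 3.5. The trial then stops without output.

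```
TRIAL(G, S, c)
  A ← a random subset of P
  X0 ← the plan of a minimum cost perfect matching of H_A
  χ ← the classes of the main legs of X0
  repeat 8p + 1 times:
      choose a random candidate pattern and a random coloring
      build the instance I
      if I has no unary request:
          solve I by Theorem 3.5(a)
          output the resulting plan if it is rooted, and stop
      compute B by Theorem 3.5(b)
      choose a random option in B; say it selects u for the index r
      χ(u) ← b_r
```

Figure 4.1. One trial of the algorithm

**Theorem 4.4 (Main Theorem)** *For integer costs at most $C$, 2-MDCVRRP($p$) has a randomized algorithm with running time $2^{O(p^2\log p)}(|V|C)^{O(1)}$. Its output is always feasible, and is optimal with probability at least $2/3$.*

**Proof:** A trial chooses the set $A$ fixed above with probability $2^{-p}$. Assume that it does. Say that the trial is *on track* after $j$ iterations if some good plan $X$ has $\operatorname{dist}(\chi,X)\le8p-j$. By Lemma 4.1, this holds for $j=0$.

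Suppose that the trial is on track after $j$ iterations, with good plan $X$. With probability at least $2^{-O(p\log p)}$, the next iteration chooses the pattern of $X$ and a compatible coloring, and its call to Theorem 3.5 succeeds. If $I$ has no unary request, the trial then outputs a good plan by Lemma 4.3.

Otherwise, with further probability at least $1/|B|\ge2^{-O(p\log p)}$, the chosen option belongs to an optimal solution of $I$. Let $X'$ be the good plan given by that solution. By Lemma 4.3,
$$\operatorname{dist}(\chi,X')=|\{r:a_r\ne b_r\}|=\operatorname{dist}(\chi,X).$$
The chosen option selects $u$ for a crossing index $r$, so $\chi(u)=a_r\ne b_r=\chi_{X'}(u)$. The update lowers $\operatorname{dist}(\chi,X')$ by one. Hence the trial is on track after $j+1$ iterations.

Distances are nonnegative, so this second case can occur at most $8p$ times. A trial therefore outputs a good plan with probability at least
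$$2^{-p}\left(2^{-O(p\log p)}\right)^{8p+1}=2^{-O(p^2\log p)}.$$
By Theorem 3.5, a trial takes $2^{O(p^2\log p)}(|V|C)^{O(1)}$ time.

Start with the rooted plan that serves each customer separately from a fixed depot of $S$. Run $2^{O(p^2\log p)}$ independent trials and keep the cheapest rooted plan. With probability at least $2/3$ it has minimum cost. Lemma 2.1 converts it into closed walks. □

Since $p\le k-1$, we also get a counterpart of the $O(|V|^{2k+1})$ bound of [13].

**Corollary 4.5** *With $k$ depots and integer costs at most $C$, the problem can be solved in randomized time $2^{O(k^2\log k)}(|V|C)^{O(1)}$.*

## 5 Real costs and deterministic algorithms

We now allow real costs, and count arithmetic operations and comparisons on them as single steps. Throughout, $0<\varepsilon\le1$. The first result follows by standard rounding.

**Theorem 5.1** *For real metric costs, a randomized algorithm finds a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $2/3$, in $2^{O(p^2\log p)}(|V|/\varepsilon)^{O(1)}$ time.*

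**Proof:** By trying all edges and keeping the best result, we may assume that we know the largest edge cost $\lambda$ in some optimal rooted plan $X^*$. If $\lambda=0$, replace every positive cost by one and apply the algorithm of Section 4.

Otherwise put $\mu=\varepsilon\lambda/(2n)$. Let $\tilde c(e)=\lceil c(e)/\mu\rceil$ if $c(e)\le\lambda$, and let $\tilde c(e)=2n\lceil2n/\varepsilon\rceil+1$ otherwise. The algorithm of Section 4 does not need the triangle inequality to find a rooted plan $X$ that minimizes $\tilde c$. A plan has at most $2n$ edges, counted with multiplicity, so $X$ uses no edge with $c(e)>\lambda$. Therefore
$$c(X)\le\mu\tilde c(X)\le\mu\tilde c(X^*)\le\mathrm{OPT}+2n\mu\le(1+\varepsilon)\mathrm{OPT}.\qquad\square$$

For the deterministic algorithms we also allow trips $d,d'$ without customers. An *extended plan* is defined like a plan, with an even number of trip ends at each depot. If it is rooted, Euler tours again give feasible walks of the same cost. The next lemma follows the strategy of [13], which is to enumerate a connecting forest and complete it by matching. We save time by letting the matching choose the ends in $S$.

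**Lemma 5.2** *Let $A\subseteq P$ and $U_0\subseteq U$. Consider the extended plans $X$ with $A(X)=A$ for which $\Gamma(X)$ has a spanning tree whose trips contain no customer outside $U_0$. A cheapest such plan can be found deterministically in $O((p+1)^p(|U_0|+1)^{2p}|V|^3)$ time.*

**Proof:** Enumerate the trees on $A\cup\{*\}$ directed toward $*$. For each tree edge, enumerate a sequence of at most two customers from $U_0$, with no customer used twice. There are at most $(p+1)^p(|U_0|+1)^{2p}$ choices. Each choice determines the tree trips, except for the last depot of each trip with head $*$.

Create the following ports, each with a location and a set of allowed depots.

1. Each remaining customer $u$ has ports $u,u'$, located at $u$ and allowed at $S\cup A$.
2. Each tree trip with head $*$ has a port located at its last known vertex and allowed at $S$.
3. Each $d\in A$ of odd degree in the tree has a port located at $d$ and allowed only at $d$.

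If two ports with locations $v,w$ have a common allowed depot, join them by an edge of cost $\min_d(c(vd)+c(wd))$, where $d$ ranges over those depots. Also join the unprimed ports of any two remaining customers $u,v$ by a direct edge of cost $c(uv)$.

A perfect matching sends each port not covered by a direct edge to an allowed depot, and each depot receives an even number of ports. The ports of type 3 account for the parity of the fixed trip ends. So the matching completes our choice to an extended plan, at an added cost equal to its own cost.

Conversely, every completion gives a perfect matching of no greater cost, by pairing the ports at each depot. There are $O(|V|)$ ports, so each choice takes $O(|V|^3)$ time. □

**Theorem 5.3** *For real metric costs, 2-MDCVRRP($p$) can be solved deterministically in $2^{O(p\log p)}n^{2p}|V|^3$ time. A solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in $2^{O(p\log p)}\varepsilon^{-2p}|V|^3$ time.*

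**Proof:** For the first statement, apply Lemma 5.2 to every $A\subseteq P$ with $U_0=U$. This also proves the second statement for $p=0$, so assume $p\ge1$.

For each $A\subseteq P$, let $\rho(u)$ be the distance from $u$ to $S\cup A$. Apply Lemma 5.2 with $U_0$ the set of the $\min\{n,\lceil4p/\varepsilon\rceil\}$ customers of largest $\rho$. Return the cheapest result.

Let $X$ be an optimal rooted plan, and consider $A=A(X)$. The main legs of $X$ show that $\sum_u\rho(u)\le\mathrm{OPT}$. Hence $\rho(u)\le\varepsilon\,\mathrm{OPT}/(4p)$ for every $u\notin U_0$.

Take a spanning tree of $\Gamma(X)$. Shortcut each customer outside $U_0$ from the trips of this tree, and serve it by a round trip from its nearest depot in $S\cup A$. Parities and connectivity are preserved. At most $2p$ customers are moved, each at an extra cost of at most $2\rho(u)$. The result is one of the plans considered in Lemma 5.2, and it costs at most $(1+\varepsilon)\mathrm{OPT}$. □

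We finish with the two restrictions in the main theorem. In *colorful perfect matching*, we are given a graph with nonnegative integer weights $w$ and disjoint nonempty edge sets $E_1,\dots,E_p$. We seek a minimum weight perfect matching that meets every $E_i$.

**Theorem 5.4** *Colorful perfect matching reduces in polynomial time to 2-MDCVRRP($p$) with $|S|=1$. If the total edge weight is $\omega$, the resulting costs are integers at most $4\omega+4$.*

**Proof:** We may assume that the number of nodes is even. Give the original nodes type $0$. Replace each edge $xy\in E_i$ by a path $x,a,b,y$, where $a,b$ are new nodes of type $i$. Give $xa$ the weight of $xy$, and give the other two edges weight zero. Perfect matchings of the two graphs correspond and have equal weights. A matching meets $E_i$ exactly when its image joins types $0$ and $i$.

Let the $n$ nodes of the new graph be the customers. Add depots $d_0,\dots,d_p$, with $S=\{d_0\}$, and put $\lambda=2\omega+2$. Set $c(ud_i)=\lambda$ if $u$ has type $i$, and $c(uv)=\lambda+w(uv)$ if $uv$ is an edge. Set all other costs to $2\lambda$. The costs lie in $[\lambda,2\lambda]$, so they form a metric.

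A trip with two customers costs at least $3\lambda$, and a trip with one costs at least $2\lambda$. So a plan of cost less than $3\lambda n/2+\lambda/2$ has two customers on every trip and uses no edge of cost $2\lambda$. It thus comes from a perfect matching $M$ and costs $3\lambda n/2+w(M)$.

Conversely, every perfect matching gives such a plan, since each type has an even number of customers and $w(M)<\lambda/2$. The plan is rooted exactly when $M$ joins type $0$ to every other type. □

We know of no fixed-parameter algorithm for colorful perfect matching that is deterministic or that handles binary weights. With weight one on $E_1\cup\dots\cup E_p$ and zero elsewhere, the problem decides whether some perfect matching has exactly one edge from each $E_i$. By a reduction of Koana, Kumabe and Otachi [7], derandomizing Theorem 4.4 would therefore give a deterministic fixed-parameter algorithm for Exact Matching, parameterized by the number of red edges in the solution.
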